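\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{contribution}{Contribution}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\w}{\mathsf{w}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{trace}

\begin{document}

\title{Embedding Infinite-Dimensional Models:\\ Optimal Rates for Time Warping and the Wasserstein Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
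\maketitle

\begin{abstract}
How accurately can the distributions on an interval be represented by points of $\bbR^k$, if Euclidean distances are to reproduce all the $W_2$ distances? Arias-Castro and Qiao showed, in the language of time warping, that the worst-case error of classical scaling vanishes as $k\to\infty$. We determine three sharp rates. The error is of order $k^{-1/2}$ for classical scaling at its best, $\sqrt{\log k}/k$ for the best linear map of the quantile function, and $1/k$ for the best map of any kind. The last rate is attained by an explicit, deterministic, nonlinear embedding. We also show that, for compact convex models with a Hilbertian metric, the optimal error is governed by metric entropy up to logarithmic factors.
\end{abstract}

\section{Introduction}
\label{sec:intro}

{\em Multidimensional scaling} represents a collection of objects by points in a Euclidean space, in such a way that dissimilarities can be read off as distances. In {\em functional data analysis} \cite{wang} the objects are curves or distributions, and they often range over an infinite-dimensional model. No embedding in finite dimension is then exact, and the analyst has to trade dimension against accuracy. This paper is about the best possible trade-off.

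\subsection{Time warping}
Arias-Castro and Qiao \cite{acq} study {\em classical scaling (CS)} on statistical models equipped with various metrics. One of their models is infinite-dimensional: the {\em time warping} model, in which a base density on $[0,1]$ is pushed forward by an arbitrary increasing diffeomorphism. They prove that the distances in a $k$-dimensional CS embedding converge to the $W_2$ distances, uniformly over all pairs, as $k\to\infty$ \cite[Prop 3.5]{acq}. The argument rests on compactness and gives no rate. We ask how small this uniform error can be made with $k$ coordinates, and whether CS comes close.

Known tools give partial answers. The model has an $\eta$-net of size $e^{O(1/\eta)}$ \cite{birman}, and the Johnson--Lindenstrauss lemma \cite{jl} applied to that net gives an error of order $k^{-1/3}$. Bounds based on Gaussian width \cite{schechtman,liaw} improve this to $k^{-1/2}$. The rate $1/k$ is familiar in approximation theory, where it is reached by adaptive partitions \cite{birman} or by linear measurements followed by nonlinear recovery \cite{kashin}. Those representations must be decoded before distances can be computed, so they are not embeddings. Kahane \cite{kahane} constructed nearly isometric embeddings of the line with the metric $|s-t|^{1/2}$, which corresponds to a single curve in the closure of the model. Finally, the guarantees for dimension reduction in Wasserstein space in \cite{cloninger} take the distance from the data to a finite-dimensional Euclidean set as an input. We are not aware of earlier work that determines the optimal error.

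\begin{contribution}
For time warping, we show that the smallest uniform error in dimension $k$ is of order $1/k$, and we construct an embedding that attains it. We also show that the best order is $\sqrt{\log k}/k$ for linear embeddings and $k^{-1/2}$ for CS.
\end{contribution}

Thus CS needs about the square of the optimal dimension. Moreover, although the model is a convex subset of a Hilbert space, no linear embedding attains the optimal rate.

\subsection{Dimension and metric entropy}
For a set of $N$ points of diameter one, the Johnson--Lindenstrauss lemma provides error $\eta$ in dimension $O(\eta^{-2}\log N)$. The worst case over finite sets is now understood \cite{larsen,alon,jain}, and the factor $\eta^{-2}$ is needed. It is natural to expect more from structured sets. B{\l}asiok and Tsourakakis \cite{adagio} proposed keeping the leading principal components and projecting the residual at random, and they analyzed this method on finite sets. The same device shows that a good part of what happens for time warping is due to convexity alone.

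\begin{contribution}
We show that a compact convex subset of a Hilbert space that is covered by $2^k$ balls of radius $\eta$ embeds in dimension $O(k)$ with error $O(\eta\log^{3/2}(2k))$.
\end{contribution}

\subsection{Content}
Section~\ref{sec:general} sets up the problem and states the bounds in terms of entropy. Section~\ref{sec:examples} contains our main result, Theorem~\ref{thm:main} on time warping, followed by the optimal embedding and some related models. Section~\ref{sec:discussion} lists limitations and open questions. The proofs are in Section~\ref{sec:proofs}.

\section{General results}
\label{sec:general}

\subsection{Setting}
A model is a compact subset $\bbQ$ of a real Hilbert space. Depending on the metric, its elements may be densities, square roots of densities, kernel mean embeddings, or quantile functions. Its size is measured by the {\em entropy numbers}: $\eps_k$ is the smallest $r$ such that $\bbQ$ is covered by $2^k$ closed balls of radius $r$ centered in $\bbQ$.

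Throughout, $c$ and $C$ are positive absolute constants that may change at each occurrence, and $C$ is an integer when it multiplies a dimension. We write $a_k\asymp b_k$ when $a_k/b_k$ is bounded above and below by positive constants.

\subsection{Embedding problem}
The {\em distortion} of a map $\Psi:\bbQ\to\bbR^k$ is the criterion used in \cite[Prop 3.5]{acq}, namely
\begin{equation}
\dis(\Psi):=\sup_{q,q'\in\bbQ}\Big|\,\|\Psi(q)-\Psi(q')\|-\|q-q'\|\,\Big|.
\end{equation}
Let $D_k$ be the infimum of the distortion over all maps, continuous or not. Let $D_k^{\rm lin}$ be the infimum over restrictions of bounded linear maps.

CS requires a {\em design}, that is, a probability measure on $\bbQ$, such as the empirical measure of a data set. In a Hilbert space, CS coincides with principal component analysis \cite[Sec 2.3]{acq}. Up to a translation, it is the orthogonal projection onto the span of the $k$ leading eigenfunctions of the covariance operator of the design. Let $D_k^{\rm CS}$ be the infimum of its distortion over all designs. Then
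\[
D_k\le D_k^{\rm lin}\le D_k^{\rm CS}.
\]

\subsection{Bounds in terms of entropy}
The usual volume argument shows that entropy is an obstruction to embedding.

\begin{proposition}
\label{prp:lower}
For every model and all $j\ge0$, $k\ge1$, we have $\eps_{j+4k}\le\max(\eps_j/2,\,2D_k)$.
\end{proposition}

For convex models it is nearly the only obstruction.

\begin{theorem}
\label{thm:convex}
If $\bbQ$ is convex, then for all $k\ge1$,
\begin{align}
D_{Ck}&\le C\,\eps_k\log^{3/2}(2k), \label{convex1}\\
D^{\rm lin}_{Ck}&\le C\sqrt{\log(2k)}\ \sum_{j\ge0}2^{j/2}\eps_{2^jk}. \label{convex2}
\end{align}
\end{theorem}

\begin{corollary}
\label{cor:poly}
Suppose that $\bbQ$ is convex and that $\eps_k\asymp k^{-\alpha}$ for some $\alpha>0$. Then, up to constants depending on the model, $D_k$ lies between $k^{-\alpha}$ and $k^{-\alpha}\log^{3/2}(2k)$. If $\alpha>1/2$, then $D_k^{\rm lin}=O(k^{-\alpha}\sqrt{\log(2k)})$.
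\end{corollary}

\begin{remark}
Convexity cannot be dropped. If $\bbQ$ consists of the origin and $2k$ orthonormal vectors, then $\eps_j=0$ as soon as $2^j>2k$. Yet $D_k\ge ck^{-1/2}$, because a $2k\times2k$ matrix of rank at most $k$ differs from the identity by at least $1/(2\sqrt k)$ in some entry.
\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{Time warping}
Let $\bbM\subset L_2[0,1]$ be the set of nondecreasing functions from $[0,1]$ to $[0,1]$. It is compact and convex. Through quantile functions, it is isometric to the space of all distributions on $[0,1]$ with the $W_2$ metric.

It is also the completion of the time warping model. Indeed, let the base density $f$ have distribution function $F$ and quantile function $F^-$. The distribution obtained by applying the warping $\theta$ has quantile function $\theta\circ F^-$. These functions are dense in $\bbM$, by \cite[Lem 5.2]{acq} and the identity $q=(q\circ F)\circ F^-$. Passing to a dense subset changes neither $D_k$ nor the distortion of a bounded linear map, so we work with $\bbM$.

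\begin{theorem}
\label{thm:main}
For the model $\bbQ=\bbM$,
\begin{equation}
D_k^{\rm CS}\asymp\frac1{\sqrt k},\qquad
D_k^{\rm lin}\asymp\frac{\sqrt{\log(2k)}}{k},\qquad
D_k\asymp\frac1k.
\end{equation}
\end{theorem}

Since $\eps_k\asymp1/k$ for this model \cite{birman}, the second rate shows that the logarithm in \eqref{convex2} cannot be improved. The third rate is not a consequence of Theorem~\ref{thm:convex}, and it requires a different construction.

\subsection{The optimal embedding}
\label{sec:construction}
Expand $q\in\bbM$ in the Haar basis. The coarse coefficients are kept as they are. At each finer level only a few coefficients are large, and we pack these into a short vector. Where they occur depends on $q$, so the packing rule must depend on $q$ too. The difficulty is to make the rules for two functions compatible, up to an error that is small relative to the distance between the functions. We use monotonicity for this: a coefficient is stored at an address given by the {\em height} of the graph near its location.

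\paragraph{One level}
Let $d\ge1$ be an integer and let $g:\bbR\to[0,d]$ be nondecreasing. Its Haar coefficients at unit scale are
\[
c_i:=\int_{i+1/2}^{i+1}g-\int_i^{i+1/2}g,\qquad i\in\bbZ.
\]
Write $\bar g(a,b)$ for the average of $g$ over $[a,b]$, and define
\begin{equation}
g^+(u):=\sup_{h>0}\big[\bar g(u,u+h)-h\big],\qquad
g^-(u):=\inf_{h>0}\big[\bar g(u-h,u)+h\big].
\end{equation}
These are averaged versions of the Lipschitz envelopes of $g$, in the spirit of Riesz's rising sun lemma. Both are nondecreasing, and $0\le g^-\le g\le g^+\le d$. Let
\[
J(u):=[g^-(u),g^+(u)],\qquad \rho(u):=g^+(u)-g^-(u).
\]
The interval $J(i)$ is the range of addresses available to $c_i$.

Let $\chi(t):=\cos(\pi t/2)$ for $|t|\le1$ and $\chi(t):=0$ otherwise, so that $\sum_{p\in\bbZ}\chi(t-p)^2=1$. Index the standard basis of $\bbR^{192d}$ as $e(a,b)$, with $a\in\{0,1,2\}$ and $0\le b<64d$. For $i\in\bbZ$ and an interval $J\subset[0,d]$ with center $x$ and length $\rho\ge100$, define
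\begin{equation}
\label{phi}
\phi(J,i):=\sum_{r\ge0}\sum_{p\in\bbZ}\chi\Big(\log_2\frac{\rho}{100}-r\Big)\,\chi\Big(\frac{x}{2^r}-p\Big)\ e\Big(r\bmod3,\ 2^{r+6}p+(i\bmod2^{r+6})\Big).
\end{equation}
At most four coefficients are nonzero, and we will check that their indices are in range. (The reuse of coordinates across scales goes back to Assouad \cite{assouad}.) Finally, set
\begin{equation}
\Phi_d(g):=\sum_{i:\ \rho(i)\ge100}c_i\,\phi(J(i),i)\ \in\ \bbR^{192d}.
\end{equation}

\begin{proposition}
\label{prp:level}
For nondecreasing $g,g':\bbR\to[0,d]$ with Haar coefficients $(c_i)$ and $(c_i')$,
\begin{equation}
\label{level}
\Big|\,\|\Phi_d(g)-\Phi_d(g')\|^2-\sum_{i\in\bbZ}(c_i-c_i')^2\Big|\le C\Big(\sqrt d\,\|g-g'\|_{L_2(\bbR)}+d\Big).
\end{equation}
\end{proposition}

\paragraph{All levels}
Let $P_N$ be the orthogonal projection of $L_2[0,1]$ onto the step functions with $N$ equal cells, a space that we identify isometrically with $\bbR^N$. Extend $q\in\bbM$ by $0$ on the left and by $1$ on the right. For $n=2^\ell$ and $0\le m<\ell$, put
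\[
N_m:=2^mn,\qquad d_m:=\lceil2^{-m/2}n\rceil,\qquad g_m(u):=d_m\,q(u/N_m).
\]
The embedding is
\begin{equation}
\label{Psi}
\Psi_n(q):=\bigg(P_nq,\ \frac{\Phi_{d_0}(g_0)}{d_0\sqrt{N_0}},\ \dots,\ \frac{\Phi_{d_{\ell-1}}(g_{\ell-1})}{d_{\ell-1}\sqrt{N_{\ell-1}}}\bigg).
\end{equation}
Its dimension is $n+192\sum_md_m\le Cn$. We will show that $\dis(\Psi_n)\le C/n$.

\begin{remark}
The map $\Psi_n$ does not depend on a design, and it is defined on empirical distributions. It therefore applies directly in the sample setting of \cite{acq}. If $\hat q_i$ is the empirical version of $q_i$, then $\|\Psi_n(\hat q_i)-\Psi_n(\hat q_j)\|$ is within $C/n+\|\hat q_i-q_i\|+\|\hat q_j-q_j\|$ of $\|q_i-q_j\|$, however many distributions are embedded.
\end{remark}

\subsection{Related models}
The distribution functions on $[0,1]$ also form the set $\bbM$. Hence Theorem~\ref{thm:main} holds for the $L_2$ distance between distribution functions, which is the kernel metric underlying the energy distance. The bound $D_k=O(1/k)$ also holds for uniformly bounded nonincreasing densities on $[0,1]$, under either the $L_2$ or the Hellinger metric, since these models are isometric to subsets of a multiple of $\bbM$. For $W_2$, bounded support can be relaxed to a moment condition.

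\begin{corollary}
\label{cor:moments}
Fix $r>2$. For the model of all distributions $\mu$ on $\bbR$ with $\int|x|^r\mu({\rm d}x)\le1$, equipped with $W_2$, we have $D_k\asymp1/k$, with constants depending only on $r$.
\end{corollary}

\section{Discussion}
\label{sec:discussion}

\subsection{Worst case and average case}
Distortion is a worst-case criterion. Our results do not conflict with the fact that CS minimizes an average stress among orthogonal projections \cite[Sec 2.3]{acq}. The worst case does not require a large data set, however: our lower bound for CS uses only $2k+1$ two-point distributions. We have not optimized the constants in \eqref{Psi}, and they are too large for the construction to be of use in visualization.

\subsection{Logarithmic factors}
We do not know whether a logarithm is needed in \eqref{convex1}. A test case is the class of functions of bounded variation $\bbM-\bbM$. The first two paragraphs of the proof for linear embeddings, together with the rest of that proof, apply to it up to constants, so that $D_k^{\rm lin}\asymp\sqrt{\log(2k)}/k$. Our nonlinear construction does not apply, and we only know that $D_k$ lies between $c/k$ and $D_k^{\rm lin}$.

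\section{Technical details}
\label{sec:proofs}

We prove the results of Section~\ref{sec:examples} first. They do not depend on those of Section~\ref{sec:general}.

Below, $B$ is the Euclidean unit ball, $\|\cdot\|$ applied to a matrix is the operator norm, and $\xi,\xi'$ are independent standard Gaussian vectors. For a bounded $L\subset\bbR^n$, let $h_L(y):=\sup_{z\in L}\langle y,z\rangle$ and $\w(L):=\E h_L(\xi)$. We use three standard facts.
\begin{itemize}
\item $\w(AL)\le\|A\|\,\w(L)$ for every matrix $A$ (Sudakov--Fernique).
\item If $S\subset rB$ is finite, then $\w(\conv S)\le r\sqrt{2\log|S|}$.
\item A ball of radius $R$ in $\bbR^k$ contains at most $(1+2R/r)^k$ points that are $r$-separated.
\end{itemize}
Also, the increments of $q\in\bbM$ over $N$ equal cells sum to at most one, and so
\begin{equation}
\label{tail}
\|q-P_Nq\|\le N^{-1/2}.
\end{equation}

\paragraph{Proof of Proposition~\ref{prp:level}}
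For two intervals, let $\dist([a,b],[a',b']):=\max(|a-a'|,|b-b'|)$. Primed quantities refer to $g'$. Let $\delta(u):=\dist(J(u),J'(u))$. Let $M$ be the uncentered Hardy--Littlewood maximal function of $g-g'$, which satisfies $\|M\|_{L_2}\le C\|g-g'\|_{L_2}$.

\begin{lemma}
\label{lem:envelope}
For all $u,v\in\bbR$ and $t>0$:
\begin{enumerate}
\item[(a)] $g(u+t)-g(u-t)\le2\rho(u)+8t$;
\item[(b)] $\rho(v)\ge\frac12\rho(u)-3|u-v|$;
\item[(c)] if $u<v$ and $g^+(u)>g^-(v)$, then $v-u\le2\dist(J(u),J(v))$;
\item[(d)] if $|v-u|\le\delta(u)/4$, then $M(v)\ge\delta(u)/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
The average $\bar g(a,b)$ is nondecreasing in both arguments. The reflection $g\mapsto d-g(-\,\cdot)$ exchanges the roles of $g^+$ and $g^-$.

(a) Taking $h=2t$ gives $g^+(u)\ge\frac12(g(u)+g(u+t))-2t$ and $g^-(u)\le\frac12(g(u-t)+g(u))+2t$. Subtract the second inequality from the first.

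(b) By reflection, assume that $v=u-t$ with $t>0$. Fix $h>0$ and let $\omega:=t/(h+2t)\le1/2$. Then $\bar g(v,u+h+t)\ge\omega g(v)+(1-\omega)\bar g(u,u+h)$. Since $\omega h\le t$,
\[
g^+(v)-g(v)\ge(1-\omega)\big[\bar g(u,u+h)-h-g(v)\big]-3t.
\]
The left side is nonnegative, so we may replace $1-\omega$ by $1/2$, whatever the sign of the bracket. Taking the supremum over $h$ gives $g^+(v)-g(v)\ge\frac12(g^+(u)-g(v))-3t$. Add to this the inequality
\[
g(v)-g^-(v)\ge\tfrac12(g(v)-g^-(v))\ge\tfrac12(g(v)-g^-(u)).
\]

(c) Let $t:=(v-u)/2$ and $z:=u+t$. If $h\le t$, then $\bar g(u,u+h)-h\le g(z)$. If $h>t$, then
\[
\bar g(u,u+h)-h\le\bar g(z,u+h)-(h-t)-t\le g^+(z)-t\le g^+(v)-t.
\]
Thus $g^+(u)\le\max(g(z),g^+(v)-t)$. By reflection, $g^-(v)\ge\min(g(z),g^-(u)+t)$. If $\dist(J(u),J(v))<t$, these force $g^+(u)\le g(z)\le g^-(v)$, contrary to the assumption.

(d) By symmetry, assume that $g^+(u)-g'^+(u)=\delta:=\delta(u)>0$. Choose $h_0>0$ with $\bar g(u,u+h_0)-h_0\ge g^+(u)-\delta/4$, and let $h:=h_0+\delta/4$. Then
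\[
\bar g(u,u+h)-h\ge g^+(u)-\delta/2,\qquad \bar g'(u,u+h)-h\le g^+(u)-\delta.
\]
So $|g-g'|$ has average at least $\delta/2$ on $[u,u+h]$. As $h\ge\delta/4$, extending this interval to include $v$ at most doubles its length.
\end{proof}

The next lemma says that the vectors used in $\Phi_d(g)$ are orthonormal, and that they remain exactly orthogonal when one of the intervals is perturbed.

\begin{lemma}
\label{lem:frame}
Let $J\subset[0,d]$ be an interval of length $\rho\ge100$, and let $i\in\bbZ$.
\begin{enumerate}
\item[(a)] $\phi(J,i)$ is a well-defined unit vector.
\item[(b)] If $\tilde J\subset[0,d]$ has length at least $100$ and $\dist(J,\tilde J)\le\rho/100$, then
\[
\|\phi(J,i)-\phi(\tilde J,i)\|\le C\dist(J,\tilde J)/\rho.
\]
\item[(c)] If $\dist(J,J(i))\le\rho/100$, then $\phi(J,i)\perp\phi(J(j),j)$ for every $j\ne i$ with $\rho(j)\ge100$.
\end{enumerate}
\end{lemma}

\begin{proof}
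Call $(r,p)$ {\em active} for $J$ if its coefficient in \eqref{phi} is nonzero. With $x$ the center of $J$, this means that
\begin{equation}
\label{active}
\rho/200<2^r<\rho/50,\qquad|x-2^rp|<2^r.
\end{equation}
The second index $b$ of the corresponding basis vector then satisfies
\begin{equation}
\label{address}
b/64\in[2^rp,\,2^r(p+1))\subset(x-2^r,\,x+2^{r+1})\subset(0,d).
\end{equation}

(a) By \eqref{address} the indices are in range. At most two consecutive values of $r$ are active, each with at most two values of $p$, and these pairs have distinct basis vectors. The squares of their coefficients sum to one.

(b) At most eight pairs are active for $J$ or $\tilde J$, and all have $2^r\ge c\rho$. Since $\chi$ is bounded and Lipschitz, each coefficient changes by at most $C\dist(J,\tilde J)/\rho$.

(c) Suppose that the two vectors share a basis vector, coming from $(r,p)$ active for $J$ and $(\tilde r,\tilde p)$ active for $J(j)$. Let $\tau:=\max(\rho,\rho(j))/100$. By \eqref{active} and \eqref{address}, the centers of $J$ and $J(j)$ are within $3\cdot2^{\max(r,\tilde r)}<6\tau$ of each other. Hence the centers of $J(i)$ and $J(j)$ are within $7\tau$. Both endpoints of $J(\cdot)$ are nondecreasing, so
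\begin{equation}
\label{close}
\dist(J(i),J(j))\le14\tau.
\end{equation}
It follows that $\dist(J,J(j))\le15\tau$, and so both $\rho$ and $\rho(j)$ lie in $[70\tau,100\tau]$. By \eqref{active}, $2^r$ and $2^{\tilde r}$ lie in $(0.35\tau,2\tau)$, which gives $|r-\tilde r|\le2$. As $r\equiv\tilde r\pmod3$, we get $r=\tilde r$. Applying \eqref{active} to the longer of the two intervals gives $2^r>\tau/2$. Equality of the second indices now implies $i\equiv j\pmod{2^{r+6}}$, and therefore $|i-j|>32\tau$.

On the other hand, \eqref{close} and $\rho(j)\ge70\tau$ give $g^+(i)>g^-(j)$ and $g^+(j)>g^-(i)$. Lemma~\ref{lem:envelope}(c) then yields $|i-j|\le28\tau$, a contradiction.
\end{proof}

We now prove \eqref{level}. Write $\rho_i,\delta_i,\phi_i$ for $\rho(i),\delta(i),\phi(J(i),i)$. We have $0\le c_i\le\frac12(g(i+1)-g(i))$. Together with Lemma~\ref{lem:envelope}(a), this gives
\begin{equation}
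\label{ci}
\sum_ic_i\le d/2,\qquad c_i\le\rho_i+4.
\end{equation}

{\em Step 1: isolating the error.} Define
\[
H:=\{i:\rho_i\ge100\},\qquad G:=\{i\in H\cap H':\ \delta_i\le\min(\rho_i,\rho_i')/100\}.
\]
By Lemma~\ref{lem:frame}, the families $(\phi_i)_{i\in H}$ and $(\phi_i')_{i\in H'}$ are each orthonormal. Moreover, for $i\in G$, both $\phi_i$ and $\phi_i'$ are orthogonal to all the $\phi_j$ and $\phi_j'$ with $j\ne i$. Therefore
\[
\|\Phi_d(g)-\Phi_d(g')\|^2=\sum_{i\in G}\Big[(c_i-c_i')^2+c_ic_i'\|\phi_i-\phi_i'\|^2\Big]+\Big\|\sum_{i\in H\setminus G}c_i\phi_i-\sum_{i\in H'\setminus G}c_i'\phi_i'\Big\|^2.
\]
So the left side of \eqref{level} is at most
\begin{equation}
\label{split}
\sum_{i\in G}c_ic_i'\|\phi_i-\phi_i'\|^2+2\sum_{i\notin G}(c_i^2+c_i'^2).
\end{equation}
For $i\in H$ let $a_i:=\min(1,\delta_i/\rho_i)$, and let $\Sigma:=\sum_{i\in H}c_i^2a_i^2$. Define $a_i'$ and $\Sigma'$ likewise. For $i\in G$, Lemma~\ref{lem:frame}(b) gives $\|\phi_i-\phi_i'\|^2\le Ca_ia_i'$. Hence the first sum in \eqref{split} is at most $C(\Sigma+\Sigma')$.

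For the second sum, the indices with $\rho_i<200$ contribute at most $102d$ to $\sum c_i^2$, by \eqref{ci}. If $\rho_i\ge200$ and $\delta_i\le\rho_i/200$, then $\rho_i'\ge0.99\rho_i$, and so $i\in G$. Thus every remaining $i\notin G$ has $a_i>1/200$. The same holds with primes. We conclude that \eqref{split} is at most $C(d+\Sigma+\Sigma')$.

{\em Step 2: bounding $\Sigma$.} This is an estimate of Carleson type. Let $b_i:=a_i\rho_i=\min(\rho_i,\delta_i)$. On $H$ we have $c_i\le2\rho_i$, so the Cauchy--Schwarz inequality gives
\[
\Sigma^2\le\Big(\sum_{i\in H}c_i\Big)\Big(\sum_{i\in H}c_i^3a_i^4\Big)\le2d\sum_{i\in H}\frac{c_i}{\rho_i}\,b_i^3.
\]
By Lemma~\ref{lem:envelope}(d), $M(v)\ge b_i/4$ when $|v-i|\le b_i/12$. Hence $b_i^3\le96\int_{|v-i|\le\rho_i/12}M(v)^2\,{\rm d}v$, and
\begin{equation}
\label{carleson}
\Sigma^2\le192\,d\int M(v)^2\sum_{i\in H(v)}\frac{c_i}{\rho_i}\,{\rm d}v,\qquad H(v):=\{i\in H:|v-i|\le\rho_i/12\}.
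\end{equation}
Let $i\in H(v)$. Lemma~\ref{lem:envelope}(b), used in both directions, gives $\rho(v)\ge\rho_i/4\ge25$ and $\rho_i\ge\frac25\rho(v)$. In particular $|v-i|\le\rho(v)/3$, so $[i,i+1]\subset[v-\rho(v),v+\rho(v)]$. Lemma~\ref{lem:envelope}(a) with $t=\rho(v)$ then gives $\sum_{i\in H(v)}c_i\le5\rho(v)$. The inner sum in \eqref{carleson} is thus at most $25/2$, and
\[
\Sigma\le C\sqrt d\,\|M\|_{L_2}\le C\sqrt d\,\|g-g'\|_{L_2}.
\]
The same bound holds for $\Sigma'$, which proves \eqref{level}. \qed

\paragraph{Proof of Theorem~\ref{thm:main}: arbitrary embeddings}
Let $q,q'\in\bbM$ and $\Delta:=\|q-q'\|$. At level $m$, a change of variables gives $\|g_m-g_m'\|_{L_2(\bbR)}=d_m\sqrt{N_m}\,\Delta$. It also shows that the Haar coefficients of $g_m$ and $g_m'$ satisfy
\[
\frac1{d_m^2N_m}\sum_i(c_i-c_i')^2=\|(P_{2N_m}-P_{N_m})(q-q')\|^2.
\]
Apply Proposition~\ref{prp:level} at each level, and \eqref{tail} with $N=n^2$ to what remains. Since $d_mN_m\ge2^{m/2}n^2$,
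\[
\Big|\,\|\Psi_n(q)-\Psi_n(q')\|^2-\Delta^2\Big|\le\frac4{n^2}+C\sum_{m<\ell}\Big(\frac{\Delta}{\sqrt{d_mN_m}}+\frac1{d_mN_m}\Big)\le C\Big(\frac\Delta n+\frac1{n^2}\Big).
\]
For $a\ge0$ we have $|a-\Delta|\le|a^2-\Delta^2|/\Delta$ and $|a-\Delta|\le|a^2-\Delta^2|^{1/2}$. Use the first bound if $\Delta\ge1/n$ and the second otherwise. This gives $\dis(\Psi_n)\le C/n$, and hence $D_k\le C/k$. (For bounded $k$, a constant map suffices.)

For the lower bound, let $n:=20k$ and let $I_1,\dots,I_n$ be the indicator functions of the $n$ equal cells. For $\sigma\in\{0,1\}^n$, the function $q_\sigma:=\sum_i\frac{i-1+\sigma_i}{n}I_i$ belongs to $\bbM$. By the Varshamov--Gilbert bound, there are at least $e^{n/8}$ vectors $\sigma$ at mutual Hamming distance at least $n/4$. The corresponding functions are at mutual distances in $[\frac1{2n},\frac1n]$. A map with distortion at most $\frac1{4n}$ would send them to $\frac1{4n}$-separated points in a ball of radius $\frac5{4n}$ in $\bbR^k$. This would require $e^{5k/2}\le11^k$, which is false. So $D_k\ge1/(80k)$. \qed

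\paragraph{Proof of Theorem~\ref{thm:main}: classical scaling}
Let $P$ be an orthogonal projection of rank at most $k$, and now take $n:=2k$ cells. The functions $\sqrt n\,I_i$ are orthonormal, so $\|PI_i\|^2\le\frac12\|I_i\|^2$ for some $i$. Since $I_i$ is the difference of the two elements $1_{[(i-1)/n,1]}$ and $1_{[i/n,1]}$ of $\bbM$,
\[
\dis(P)\ge(1-2^{-1/2})(2k)^{-1/2}\ge1/(5\sqrt k).
\]

Conversely, take as design the law of $1_{[U,1]}$ with $U$ uniform on $[0,1]$. Its covariance is $\min(s,t)-st$, whose $j$th eigenfunction is $\sqrt2\sin(\pi jt)$. Every $q\in\bbM$ is a mixture of such steps, so its $j$th coefficient is at most $2\sqrt2/(\pi j)$ in absolute value. The CS projection $P$ therefore satisfies $\|q-Pq\|^2\le8/(\pi^2k)$, and $\dis(P)\le2/\sqrt k$. \qed

\paragraph{Proof of Theorem~\ref{thm:main}: linear embeddings}
The upper bound uses the form of embedding proposed in \cite{adagio}.

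\begin{lemma}
\label{lem:hybrid}
Let $L\subset\bbR^n$ be bounded and symmetric, and let $P$ be an orthogonal projection of rank $m$. There is a linear $A:\bbR^n\to\bbR^{m+k}$ with
\[
\sup_{z\in L}\big|\|Az\|-\|z\|\big|\le C\,\w((I-P)L)/\sqrt k.
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be a $k\times n$ standard Gaussian matrix. The matrix deviation inequality \cite{schechtman,liaw} states that $\E\sup_{y\in K}|\|\Gamma y\|-\sqrt k\|y\||\le C\w(K)$ for every bounded symmetric $K$. Apply it to $K=(I-P)L$, and take $Az:=(Pz,\Gamma(I-P)z/\sqrt k)$ for a suitable realization of $\Gamma$. Conclude with $|\sqrt{a^2+b^2}-\sqrt{a^2+\tilde b^2}|\le|b-\tilde b|$.
\end{proof}

Apply the lemma with $L=P_{k^2}(\bbM-\bbM)$ and $P=P_k$. The set $P_{k^2}\bbM$ is the convex hull of the $k^2+1$ steps $1_{[j/k^2,1]}$. By \eqref{tail}, their images under $I-P_k$ have norm at most $k^{-1/2}$. Thus $\w((I-P)L)\le C\sqrt{\log(2k)/k}$. Using \eqref{tail} again, $AP_{k^2}$ maps $\bbM$ to $\bbR^{2k}$ with distortion at most $C\sqrt{\log(2k)}/k+2/k$.

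For the lower bound we use the idea behind the Erd\H{o}s--Spencer bound on imbalances in colorings \cite{erdos}: choose one sparse vector at random and a second one greedily. Let $\Psi$ be linear with values in $\bbR^k$, and let $n:=2k$. For $x\in\bbR^n$ set $Ax:=\sqrt n\,\Psi(\sum_ix_iI_i)$. If $\|x\|_1\le1$, then $\sum_ix_iI_i\in\bbM-\bbM$ by convexity. Hence
\[
\big|\|Ax\|-\|x\|\big|\le\eta:=\sqrt n\dis(\Psi)\qquad\text{whenever }\|x\|_1\le1.
\]
We need to show that $\eta\ge c\sqrt{\log(n)/n}$. We may assume that $\eta\le\sqrt{\log(n)/n}$. Since $D_k\ge1/(80k)$, we may also assume that $n$ is large.

Let $X:=A^\top A-I$. Then $|x^\top Xx|\le\eta(2\|x\|+\eta)$ when $\|x\|_1\le1$. Applying this to $(x\pm y)/2$ gives, for any $r\ge\eta$,
\begin{equation}
\label{bilinear}
|y^\top Xx|\le6\eta r\qquad\text{whenever }\|x\|_1,\|y\|_1\le1\text{ and }\|x\|,\|y\|\le r.
\end{equation}
In particular $|X_{ij}|\le6\eta$, so each row of $X$ has squared norm at most $36\log n$. Also, $X=-I$ on the kernel of $A$, so $\sum_{ij}X_{ij}^2\ge n/2$. It follows that at least $n/(144\log n)$ rows have squared norm at least $1/4$.

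Let $s:=\lceil n^{1/4}\rceil$. Let $x$ be the average of $s$ independent vectors, each uniform on the $2n$ signed standard basis vectors. If $j$ is one of the rows just found, then $s(Xx)_j$ is a sum of $s$ iid centered variables. Their standard deviation is $\varsigma\ge1/(2\sqrt n)$, and they are bounded by $6\eta\le12\varsigma\sqrt{\log n}$. By the Berry--Esseen theorem, for large $n$,
\[
\mathbb P\bigg(|(Xx)_j|\ge\frac{\sqrt{\log n}}{8\sqrt{ns}}\bigg)\ge\mathbb P\Big(|\xi_1|\ge\tfrac14\sqrt{\log n}\Big)-C\sqrt{\frac{\log n}{s}}\ge n^{-1/16}.
\]
So the expected number of coordinates of $Xx$ that reach this threshold is at least $n^{15/16}/(144\log n)$, which exceeds $s^2+s$. The event that some index is drawn twice has probability at most $s^2/n$, and contributes at most $s^2$ to this expectation. Hence there is a realization with $\|x\|=s^{-1/2}$ for which at least $s$ coordinates reach the threshold. Let $y$ be the average of $s$ of the corresponding basis vectors, with the signs of $(Xx)_j$. Then \eqref{bilinear} with $r=s^{-1/2}$ gives
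\[
\frac{\sqrt{\log n}}{8\sqrt{ns}}\le y^\top Xx\le\frac{6\eta}{\sqrt s}.
\]
Thus $\eta\ge\frac1{48}\sqrt{\log(n)/n}$. \qed

\paragraph{Proof of Corollary~\ref{cor:moments}}
The model contains all the distributions on $[0,1]$, which gives the lower bound. For the upper bound, its quantile functions satisfy $|q(u)|\le\min(u,1-u)^{-1/r}$. Split $(0,1)$ into the intervals $[2^{-j-1},2^{-j}]$, $j\ge1$, and their mirror images. With $2\beta:=1/2-1/r$, the restrictions of the quantile functions to an interval of index $j$ form a set isometric to a subset of $\lambda_j\bbM$, where $\lambda_j\le2^{1-2\beta j}$. Give this interval $k_j:=\lfloor2^{-\beta j}k\rfloor$ coordinates. By Theorem~\ref{thm:main}, or trivially if $k_j=0$, its distortion can be made at most $C\lambda_j/(k_j+1)\le C2^{-\beta j}/k$. Concatenating these maps adds the dimensions and at most adds the distortions. Both series are geometric. \qed

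\paragraph{Proofs of Proposition~\ref{prp:lower} and Corollary~\ref{cor:poly}}
Let $\Psi:\bbQ\to\bbR^k$, and let $r>\max(\eps_j/2,2\dis(\Psi))$. Cover $\bbQ$ by $2^j$ balls of radius $2r$, and choose a maximal $r$-separated subset of $\bbQ$ in each. The image of such a subset is $r/2$-separated and lies in a ball of radius $5r/2$, so it has at most $11^k\le2^{4k}$ points. Hence $\eps_{j+4k}\le r$, which proves the proposition.

Iterating gives $\eps_{(4m+1)k}\le\max(2^{-m}\eps_k,2D_k)$. If $\eps_k\asymp k^{-\alpha}$, there is a fixed $m$ with $2^{-m}\eps_k<\eps_{(4m+1)k}$ for all $k$. Then $D_k\ge\frac12\eps_{(4m+1)k}$, which is the lower bound in the corollary. The upper bounds follow from Theorem~\ref{thm:convex}. \qed

\paragraph{Proof of Theorem~\ref{thm:convex}}
We need a projection to use in Lemma~\ref{lem:hybrid}. Estimates of the following type are classical with a factor $\log k$ \cite[Ch 9]{pisier89}. The square root matches the mean width bounds of Paouris and Pathak \cite{paouris} and Bizeul \cite{bizeul}, and the short-time smoothing in the proof is modeled on Eldan and Lehec \cite{eldan}. We include a proof of the form that we use.

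\begin{lemma}
\label{lem:width}
Let $L\subset\bbR^n$ be compact, convex and symmetric. Suppose that $L\subset S+T$, where $|S|\le4^k$, $T\subset\eta B$ and $\w(T)\le\eta\sqrt k$. Then there is an orthogonal projection $P$ of rank at most $Ck$ such that $\w((I-P)L)\le C\eta\sqrt{k\log(2k)}$.
\end{lemma}

\begin{proof}
Assume that $\eta=1$. We first find a symmetric matrix $Q$ with
\begin{equation}
\label{Q}
0\preceq Q\preceq I,\qquad\tr Q\le Ck,\qquad\w((I-Q)L)\le\tfrac12\w(L)+C\sqrt{k\log(2k)}.
\end{equation}
Let $v$ be the nearest-point projection onto $\sqrt kL$. It is odd, 1-Lipschitz, and the gradient of a convex function, so its Jacobian satisfies $0\preceq\nabla v\preceq I$ almost everywhere. Let $Q:=\E\nabla v(\xi)$. Gaussian integration by parts gives $\tr Q=\E\langle\xi,v\rangle$, where $v=v(\xi)$. By the optimality of the projection,
\begin{equation}
\label{kkt}
0\le\sqrt k\,h_L(\xi-v)=\langle\xi,v\rangle-\|v\|^2.
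\end{equation}
Let $Z$ be the maximum of $|\langle\xi,s\rangle|/\|s\|$ over nonzero $s\in S$ (zero if there are none), so that $\E Z^2\le Ck$. Since $v\in\sqrt k(S+T)$,
\[
\langle\xi,v\rangle\le Z(\|v\|+\sqrt k)+\sqrt k\,h_T(\xi).
\]
By \eqref{kkt}, $Z\|v\|\le\frac12Z^2+\frac12\langle\xi,v\rangle$. Taking expectations, we obtain $\tr Q\le Ck$ and $\E h_L(\xi-v)\le C\sqrt k$.

For $0<t\le1/2$, let $v_t(y):=\E v(ty+\sqrt{1-t^2}\,\xi')$. Its Jacobian is $tQ_t(y)$, where $Q_t(y):=\E\nabla v(ty+\sqrt{1-t^2}\,\xi')$. Note that $\E Q_t(\xi)=Q$. Jensen's inequality gives $\E h_L(t\xi-v_t(\xi))\le C\sqrt k$.

The Maurey--Pisier inequality \cite[Th 2.2]{pisier86} states that, for a smooth Lipschitz vector-valued function $R$ and any seminorm $\mathsf N$,
\begin{equation}
\label{mp}
\E\,\mathsf N\big(R(\xi)-\E R(\xi)\big)\le\frac\pi2\,\E\,\mathsf N\Big(\sum_i\xi_i'\,\partial_iR(\xi)\Big).
\end{equation}
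Apply it with $\mathsf N=h_L$ and the odd function $R(y)=v_t(y)-tQy$. Since $t(I-Q)\xi=(t\xi-v_t(\xi))+R(\xi)$, we get
\begin{equation}
\label{almost}
\w((I-Q)L)\le\frac{C\sqrt k}{t}+\frac\pi2\,\E\|Q_t(\xi)-Q\|\ \w(L).
\end{equation}
Next, $\partial_iQ_t(y)=t(1-t^2)^{-1/2}\E[\xi_i'\,\nabla v(ty+\sqrt{1-t^2}\,\xi')]$. Bessel's inequality and $(\nabla v)^2\preceq\nabla v$ then give $\sum_i(\partial_iQ_t)^2\preceq2t^2Q_t$. The noncommutative Khintchine inequality \cite{buchholz} states that $\E\tr[(\sum_i\xi_i'B_i)^{2p}]\le(2p)^p\tr[(\sum_iB_i^2)^p]$ for symmetric matrices $B_i$ and integers $p\ge1$. Combine it with \eqref{mp} for $R=Q_t$ and the operator norm. As $\tr Q_t^p\le\tr Q_t$, taking $p=\lceil\log(2k)\rceil$ yields
\[
\E\|Q_t(\xi)-Q\|\le Ct\sqrt p\,(\tr Q)^{1/(2p)}\le Ct\sqrt{\log(2k)}.
\]
With $t=c/\sqrt{\log(2k)}$, \eqref{almost} becomes \eqref{Q}.

Now let $\lambda:=\sqrt{\log(2k)/k}$. Let $V$ minimize $\w(VL)-\lambda\log|\det V|$ over invertible matrices with $\|V\|\le1$. A minimizer exists by compactness, and by polar decomposition we may take it positive definite. The set $VL$ satisfies the hypotheses of the lemma, so there is a matrix $Q$ satisfying \eqref{Q} for $VL$. Compare $V$ with $(I-\beta Q)V$ and let $\beta\downarrow0$. Since $A\mapsto\w(AL)$ is convex, this gives
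\[
\w(VL)\le\w((I-Q)VL)+\lambda\tr Q.
\]
By \eqref{Q}, $\w(VL)\le C\sqrt{k\log(2k)}$.

Let $P$ project onto the span of the eigenvectors of $V$ with eigenvalue less than one. For small $\beta>0$, the matrix $(I+\beta P)V$ has norm at most one, and $\w((I+\beta P)VL)\le(1+\beta)\w(VL)$. Comparing it with $V$ gives $\lambda\operatorname{rank}P\le\w(VL)$, so $\operatorname{rank}P\le Ck$. Finally, $(I-P)L=(I-P)VL$ has width at most $\w(VL)$.
\end{proof}

We may assume that $\bbQ$ is not a single point, so that $\eps_k>0$. For $j\ge0$, let $S_j\subset\bbQ$ be a net with at most $2^{2^jk}$ points and radius $\eps_{2^jk}$, and let $p_j$ be a nearest-point map onto $S_j$.

{\em Proof of \eqref{convex2}.} Let $\eta$ be the sum in \eqref{convex2}, assumed finite. By compactness, there is an orthogonal projection $\Pi$ of finite rank with $\|z-\Pi z\|\le\eta$ on $\bbQ-\bbQ$. Then $L:=\Pi(\bbQ-\bbQ)$ is contained in $\Pi(S_0-S_0)+(T_0-T_0)$, where
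\[
T_0:=\{\Pi(q-p_0(q)):q\in\bbQ\}\subset\eta B.
\]
In the series $q-p_0(q)=\sum_j(p_{j+1}(q)-p_j(q))$, the $j$th term takes at most $2^{3\cdot2^jk}$ values and has norm at most $2\eps_{2^jk}$. Thus $\w(T_0)\le C\eta\sqrt k$. Lemmas~\ref{lem:width} and~\ref{lem:hybrid} provide a linear map $A$ into $\bbR^{Ck}$ with $\dis(A\Pi)\le C\eta\sqrt{\log(2k)}$.

{\em Proof of \eqref{convex1}.} Rescale so that $\eps_k=1/2$. Let $S:=S_0-S_0$ and $L:=\conv S$, and work in the span of $S$. By convexity,
\[
L\subset\bbQ-\bbQ\subset S+B,\qquad|S|\le4^k.
\]
It suffices to find a projection $P$ of rank at most $Ck$ with $\w((I-P)L)\le C\sqrt k\log^{3/2}(2k)$. Indeed, with $A$ from Lemma~\ref{lem:hybrid} and a fixed $s_0\in S_0$, the map $q\mapsto A(p_0(q)-s_0)$ then has distortion at most $1+C\log^{3/2}(2k)$.

We first reduce the radius of $L$. Choose $z_1,\dots,z_k\in L$ successively, each as far as possible from the span of the previous ones. Let $E$ be their span, and let $R$ be the largest distance from a point of $L$ to $E$. If $R>0$, then $\conv\{\pm z_i\}$ has $k$-dimensional volume at least $(2R)^k/k!$, and it is covered by $4^k$ unit balls of $E$. Hence $R\le9\sqrt k$. At the cost of $k$ in the rank of $P$, we replace $L$ and $S$ by their projections onto $E^\perp$. We still have $L=\conv S\subset S+B$, and now $L\subset9\sqrt k\,B$.

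We next use a halving argument in the spirit of Milman and Szarek \cite{milman}. Let $U$ consist of $0$ and the normalizations of the nonzero vectors $\frac12(s+s')-s''$, with $s,s',s''\in S$. This set is symmetric, and $|U|\le64^k$. Let $p:L\to S$ be a nearest-point map. Any $z\in L$ is the mean of a distribution on $S$. Let $Y_j$ and $Y_j'$ be independent averages of $2^j$ draws from that distribution, and let $y_j:=\E p(Y_j)$. Then $y_0=z$, and
\[
y_j-y_{j+1}=\E\Big[\tfrac12\big(p(Y_j)+p(Y_j')\big)-p\big(\tfrac12(Y_j+Y_j')\big)\Big]\in2\conv U,
\]
because the vector in brackets has norm at most $2$. For $m:=\lceil\log_2(81k)\rceil$ we have $\E\|Y_m-z\|\le1$. So $\E\|p(Y_m)-p(z)\|\le3$, and $y_m-p(z)\in3\conv U$. Summing over $j$ gives
\[
L\subset S+(2m+3)\conv U.
\]
Lemma~\ref{lem:width} applies with $\eta=C\log(2k)$ and provides the required projection. \qed

\end{document}
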